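# THE PRICE OF β-PARETO-OPTIMAL CUTS IN MULTI-CUT BENDERS DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glomb, Liers and Rösel compare Benders cuts by the master solutions that they lift above a threshold β, usually the incumbent value. Their line-shifting cuts are Pareto-optimal in this sense under mild conditions, and they propose to extend the principle to subproblems with K independent blocks. We determine how many rounds of cuts, with one cut per block in each round, this notion of Pareto-optimality can cost.

We assume that the blocks have finite value on a polytope that relaxes the master problem, and we measure dominance on that polytope. Suppose that M rounds exclude all non-optimal solutions, and that thresholds must exceed the relaxation bound by at least a fraction θ ∈ (0,1] of a positive integrality gap. Then the worst-case number of Pareto-optimal rounds needed is $M^{1+\lceil\theta(K-1)\rceil}$, up to a factor of at most K². For thresholds at or above the optimal value it is exactly $M^K$. The lower bounds hold for all core points, on instances of size polynomial in K and M.

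Two natural variants also lose an exponential factor in the worst case: distributing the threshold among the blocks, and measuring dominance on the integer points. On the positive side, a round that is tight at a point of value above β can be replaced without loss by K β-Pareto-optimal rounds, provided that β exceeds the relaxation bound. The factor K is best possible.

**Keywords.** Benders Decomposition, Cut Selection, Multi-Cut Method, Lower Bounds

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962), approximates the value function of a subproblem from below by cuts. If the subproblem consists of K independent blocks, the master problem can keep a separate approximation for each block. We call a tuple of K cuts, one per block, a *bundle*. Cuts from different bundles recombine, so M bundles act like $M^K$ aggregated cuts. This article asks how much of that effect survives if each bundle must be Pareto-optimal in the sense of Glomb et al. (2026).

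**1.1. Literature on multi-cut methods.** Birge and Louveaux (1988) introduced the multi-cut method for stochastic programs and compared its worst case with that of the single-cut method. Tawarmalani and Sahinidis (2005) and Hijazi et al. (2014) showed that linearizing the summands of a convex function separately can save exponentially many inequalities. Hewitt et al. (2026) study intermediate levels of aggregation. These works vary the master formulation. We fix the multi-cut formulation and restrict the admissible cuts.

**1.2. Known approaches to cut selection.** Magnanti and Wong (1981) compare cuts pointwise. Their notion costs nothing when applied blockwise, since raising a cut can only raise the master objective. Other criteria use minimal infeasible subsystems (Fischetti et al., 2010), facets (Conforti and Wolsey, 2019; Brandenberg and Stursberg, 2021), depth (Hosseini and Turner, 2025), or integrality (Fang et al., 2026).

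Glomb et al. (2026) prefer a cut if the set of points that it leaves with a value of at most β is smaller. Their optimal line-shifting (**OLS**) cuts support a level set of the objective, much like the supporting hyperplanes of Veinott (1967). Their theorems concern a single value function. Their Section 3.5.3 suggests a transfer to several blocks and expects it to perform well.

Cheng and Basu (2026) show that a local cut score can enlarge a branch-and-cut tree exponentially. We know of no earlier bound on the number of rounds that a dominance criterion costs in multi-cut BD.

**1.3. Contribution and Structure of this Article.** We assume throughout that the blocks have finite value on a polytope P that contains the master solutions. Let $\beta_0<\beta^*$ be the optimal values of the relaxation and of the original problem. As in level methods (Lemaréchal et al., 1995), we interpolate between them:

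$$\beta_\theta:=\beta_0+\theta(\beta^*-\beta_0),\qquad \theta\in(0,1].$$

For K, M ≥ 2, consider all instances in which M bundles exclude every non-optimal solution. Let N(K,M,θ) be the worst-case number of bundles needed to do the same if each must be Pareto-optimal on P for some threshold of at least $\beta_\theta$. Our main result, proved in Theorems 3.7 and 3.9, is

$$M^{1+\lceil\theta(K-1)\rceil}\;\le\;N(K,M,\theta)\;\le\;\min\left\{M^K,\;K(K-1)\,M^{1+\lceil\theta(K-1)\rceil}\right\}.\tag{1}$$

Every incumbent value is at least $\beta^*$, and $N(K,M,1)=M^K$. Thus incumbent thresholds can destroy the whole benefit of recombination, however the core points are chosen. Lower thresholds restore it one power of M at a time, down to a quadratic loss for θ ≤ 1/(K−1).

Section 2 fixes the notation. Section 3 proves (1) and the replacement result. Section 4 gives exponential lower bounds for two variants, on instances that known strategies solve in polynomially many rounds. Section 5 concludes.

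## 2. Multi-Cut Benders Decomposition and known Cut Selection Strategies

**2.1. Multi-Cut Benders Decomposition.** Write [K] = {1,…,K}. Let X be a nonempty compact subset of a polytope $P\subset\mathbb R^n$. We minimize over X the function

$$F(x):=f^Tx+\sum_{k=1}^K S_k(x),\qquad S_k(x):=\min\{c_k^Ty\mid A_ky\ge b_k-H_kx,\ y\ge0\}.$$

Each $S_k$ is finite on P, so feasibility cuts are not needed. We set $\beta^*:=\min_XF$ and $\beta_0:=\min_PF$.

A *cut* of block k is a function $\omega_k(x)=\pi^T(b_k-H_kx)$ with $\pi\ge0$ and $\pi^TA_k\le c_k^T$. The cuts of a block form a convex set, and each satisfies $\omega_k\le S_k$ on $\mathbb R^n$. On P, the function $S_k$ is the maximum of the finite set $V_k$ of cuts given by dual vertices.

A cut is *tight* at p if $\omega_k(p)=S_k(p)$. A bundle $\omega=(\omega_1,\dots,\omega_K)$ is tight at p if all its cuts are. For a finite set Ω of bundles, the master problem minimizes

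$$F_\Omega(x):=f^Tx+\sum_{k=1}^K\max_{\omega\in\Omega}\omega_k(x)$$

over X, where max ∅ = −∞. We write $F_\omega$ for $F_{\{\omega\}}$.

**Observation 2.1.** *Let $S_k$ be the maximum of finitely many affine functions on P, and let $\omega_k$ be tight at p ∈ P. For each x ∈ P, one of the functions that attain the maximum at p has a value of at least $\omega_k(x)$ at x.*

Indeed, for small t > 0 the maximum at p + t(x−p) is attained by such a function h. The affine function $h-\omega_k$ vanishes at p and is nonnegative at p + t(x−p), hence also at x.

**Definition 2.2.** For D ∈ {X, P}, the *solution candidate set* (**SC-set**) is

$$C^D_{\Omega,\beta}:=\{x\in D\mid F_\Omega(x)\le\beta\}.$$

A bundle ω is *β-Pareto-optimal on D* if $C^D_{\omega,\beta}\ne D$ and no bundle ω′ satisfies $C^D_{\omega',\beta}\subsetneq C^D_{\omega,\beta}$. A set Ω is *complete* if $C^X_{\Omega,\beta^*}$ contains only optimal solutions.

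The first two notions are Definitions 3.2 and 3.5 of Glomb et al. (2026), applied to the sum of the cuts of a bundle. We only add that the bundle must exclude some point. Their guarantee for OLS cuts concerns convex domains. Accordingly, D = P unless stated otherwise, and we then omit the superscript.

**2.2. Known Cut Selection Strategies.** Let $\bar x$ be the current master solution, and let $\bar\eta_k$ be the current approximation of $S_k(\bar x)$.

- *Classical BD* and the *Magnanti-Wong method* return a bundle that is tight at $\bar x$.
- The *blockwise facet strategy* joins $(\bar x,\bar\eta_k)$ to a core point in the epigraph of $S_k$. If $\bar\eta_k<S_k(\bar x)$, it returns a violated cut that is tight where the segment enters the epigraph.
- The *OLS strategy* joins $\bar x$ to a core point of value at most β and excludes as much of the segment as possible. Its dual solution splits into a bundle. This bundle is tight at the end of the excluded part, where F = β (Glomb et al., 2026, Definition 3.8 and Lemma 3.18).

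## 3. The Price of β-Pareto-Optimality

Section 3.1 shows the effect on an example. Sections 3.2 and 3.3 relate Pareto-optimality to the points where a bundle is tight. Sections 3.4 and 3.5 prove the two sides of (1).

### 3.1. An Introductory Example.

**Example 3.1.** Let $X=\{-1,1\}^K$, $P=[-1,1]^K$, f = 0, and

$$S_k(x)=|x_k|+\max\{0,\ \|x\|_1-(K-1)\}.$$

We want to exclude all of X at the threshold β = K − 1/2. The two bundles $(x_1,\dots,x_K)$ and $(-x_1,\dots,-x_K)$ achieve this, since together they give $F_\Omega=\|x\|_1$.

Now let ω be tight at a point p with F(p) ≥ β. By Lemma 3.3 below, this includes every β-Pareto-optimal bundle. Then $\|p\|_1>K-1$, so p has a sign vector s ∈ X. Observation 2.1 gives

$$\omega_k(x)\le s_kx_k+s^Tx-(K-1)\quad\text{on }P.$$

The right-hand side is nonpositive at every vertex other than s. Hence $2^K$ such bundles are needed.

The two useful bundles are tight only strictly below the level β. Moving a bundle out to this level enlarges the region that it excludes, but makes its cuts useless for recombination.

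### 3.2. Points of Tightness.

Let $\mathcal B:=\prod_k\operatorname{conv}V_k$. For Z ⊆ P, let T(Z) be the set of bundles in $\mathcal B$ that are tight at some point of Z. A bundle in $\mathcal B$ is tight at p exactly if each $\omega_k$ is a convex combination of members of $V_k$ that are tight at p. Hence T(Z) is a finite union of polytopes. In particular, it is compact even if Z is not.

**Lemma 3.2.** *Let h be affine, let $\lambda_1,\dots,\lambda_K\ge0$, and let Z ⊆ P be nonempty and convex. If $\varphi:=h+\sum_k\lambda_kS_k\ge0$ on Z, then some ω ∈ T(Z) satisfies*

$$h+\sum_k\lambda_k\omega_k\ge0\quad\text{on the closure of }Z.$$

*If Z is a polytope, ω can be chosen tight at any prescribed minimizer of φ over Z.*

*Proof.* Let Z be a polytope and p a minimizer. The minimax theorem on $Z\times\mathcal B$ gives $\omega\in\mathcal B$ with $h+\sum_k\lambda_k\omega_k\ge\varphi(p)$ on Z. Evaluating at p shows that $\omega_k$ is tight at p whenever $\lambda_k>0$. We replace the other cuts by members of $V_k$ that are tight at p.

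For general Z and a nonempty finite set Y ⊆ Z, consider the bundles in T(Z) that satisfy the inequality on Y. They form a compact set, which is nonempty by the first part applied to conv Y. These sets have the finite intersection property, so they have a common member. The inequality extends to the closure by continuity. □

Part ii) of the next lemma is essentially Theorem 3.10 of Glomb et al. (2026). We prove it in the form that we need.

**Lemma 3.3.** *Let $\beta>\beta_0$.*

*i) Every β-Pareto-optimal bundle is tight at some p ∈ P with F(p) = β.*

*ii) Every bundle that is tight at some p ∈ relint P with F(p) = β is β-Pareto-optimal.*

*Proof.* For i), let m ≤ β be the maximum of $F_\omega$ over {x ∈ P | F(x) ≤ β}. If m = β, a maximizer is the required point. Otherwise choose m′ ∈ (m, β) and let $Q:=\{x\in P\mid F_\omega(x)\ge m'\}$. Since $F_\omega$ takes values both below m′ and above β on P, the polytope Q contains a point with $F_\omega=m'$. Moreover, $\min_QF>\beta$. Lemma 3.2, applied to $F-\min_QF$, gives a bundle ω′ with $F_{\omega'}>\beta$ on Q. Thus $C_{\omega',\beta}\subseteq P\setminus Q\subsetneq C_{\omega,\beta}$, a contradiction.

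For ii), the affine function $g:=F_\omega-\beta$ vanishes at p and is negative at a minimizer of F. Since p ∈ relint P, it also takes positive values on P. Suppose that $C_{\omega',\beta}\subseteq C_{\omega,\beta}$, and let $g':=F_{\omega'}-\beta$. Validity gives g′(p) ≤ 0.

Let d be any direction parallel to the affine hull of P along which g increases. For all small t > 0 we have g(p+td) > 0, and hence g′(p+td) > 0. It follows that g′(p) = 0 and that g′ increases along every such d. Therefore g′ is a positive multiple of g on P, and the two SC-sets coincide. □

### 3.3. Replacing Bundles that are Tight above the Threshold.

Example 3.1 shows that bundles from below the threshold can be hard to replace. Bundles from above it behave differently.

**Theorem 3.4.** *Let $\beta>\beta_0$ and J ⊆ [K]. Let the bundle ℓ be tight at a point q ∈ P with F(q) > β. Then there is a β-Pareto-optimal bundle ω with*

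$$\sum_{k\in J}\omega_k\ \ge\ \sum_{k\in J}\ell_k\quad\text{on }C_{\omega,\beta}.$$

*Proof.* We first move q into the relative interior. Lemma 3.2 with Z = relint P gives a bundle ℓ′ that is tight at some c ∈ relint P and satisfies $\sum_J\ell'_k\ge\sum_J\ell_k$ on P. The convex function

$$g:=\sum_{k\in J}(S_k-\ell'_k)\ge0$$

vanishes at c and at q, and hence on the segment between them. This segment contains a point q′ ∈ relint P with F(q′) > β. We also fix c′ ∈ relint P with F(c′) < β.

Let Q ⊆ relint P be any polytope that contains q′ and c′. Let p minimize g over {x ∈ Q | F(x) ≤ β}. As c′ is a Slater point, there is λ ≥ 0 with λ(F(p) − β) = 0 such that p minimizes

$$\varphi:=g+\lambda(F-\beta)$$

over Q. In particular, φ ≥ g(p) ≥ 0 on Q.

If F(p) < β, then λ = 0, and φ = g vanishes on the segment from p to q′. We then move p along this segment until F(p) = β. So in all cases φ has a minimizer in Z := {x ∈ relint P | F(x) = β}. Lemma 3.2, applied to Q, gives ω ∈ T(Z) with

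$$\sum_{k\in J}(\omega_k-\ell'_k)+\lambda(F_\omega-\beta)\ge0\quad\text{on }Q.\tag{2}$$

Evaluating (2) at c′ gives λ ≤ Λ := g(c′)/(β − F(c′)).

Thus, for each Q, the pairs (ω, λ) ∈ T(Z) × [0, Λ] that satisfy (2) form a nonempty compact set. By the finite intersection property, one pair satisfies (2) for all Q, and hence on P. Its bundle is β-Pareto-optimal by Lemma 3.3. On $C_{\omega,\beta}$ the last term of (2) is nonpositive, which proves the claim. □

**Corollary 3.5.** *For β and ℓ as in Theorem 3.4, there is a set Γ of at most K β-Pareto-optimal bundles such that*

$$C_{\Omega\cup\Gamma,\beta'}\subseteq C_{\Omega\cup\{\ell\},\beta'}\quad\text{for all }\Omega\text{ and all }\beta'\le\beta.$$

*Proof.* Let $\omega^k$ be the bundle for J = {k}, and let $\Gamma=\{\omega^1,\dots,\omega^K\}$. A point x of the left-hand set lies in every $C_{\omega^k,\beta}$. Hence $\omega^k_k(x)\ge\ell_k(x)$ for all k, and so $F_{\Omega\cup\{\ell\}}(x)\le F_{\Omega\cup\Gamma}(x)\le\beta'$. □

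The replacement therefore stays valid when cuts are added and when the incumbent improves.

**Example 3.6** (The factor K is necessary)**.** Let K ≥ 2, let X consist of the unit vectors $e_0,\dots,e_{K+1}$, and let P = conv X. Set

$$f^Tx=2x_0+\tfrac12x_{K+1},\qquad \ell_k(x)=4(x_0+x_k)-3,\qquad S_k=\max\{0,\ell_k\}.$$

Then $\beta_0=0$ and $\beta^*=1/2$. The bundle ℓ is tight at $e_0$. Together with the zero bundle, it excludes $e_1,\dots,e_K$.

Excluding $e_k$ requires a cut of block k that is positive at $e_k$. By Observation 2.1, such a cut can be tight at p only if $\ell_k(p)\ge0$. If this holds for two blocks, then $p_0\ge1/2$ and F(p) ≥ 1. By Lemma 3.3, a $\beta^*$-Pareto-optimal bundle thus serves at most one of $e_1,\dots,e_K$, and K such bundles are needed.

### 3.4. The Upper Bound.

We now replace arbitrary bundles. By Lemma 3.2, a given cut can be matched on any convex region by a cut that is tight in that region. It therefore suffices to cover the excluded points by few convex regions on which F exceeds $\beta_\theta$.

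**Theorem 3.7.** *Let K ≥ 2, $\beta_0<\beta^*$, θ ∈ (0,1], and r := ⌈θ(K−1)⌉. For every set Ω of M bundles there is a set Ω′ with*

$$C_{\Omega',\beta^*}\subseteq C_{\Omega,\beta^*},\qquad|\Omega'|\le\min\{M^K,\ K(K-1)M^{r+1}\},$$

*each of whose members is β-Pareto-optimal for some $\beta\in[\beta_\theta,\beta^*]$. In particular, Ω′ is complete if Ω is.*

*Proof.* Let $\Omega=\{\ell^1,\dots,\ell^M\}$. For $a\in[M]^K$, let $\ell(a):=(\ell^{a_1}_1,\dots,\ell^{a_K}_K)$. Then $F_\Omega=\max_aF_{\ell(a)}$. We give one construction for each bound.

*First construction.* For each a, let $Z_a:=\{x\in\operatorname{relint}P\mid F_{\ell(a)}(x)>\beta^*\}$. The closure of $Z_a$ contains $P\setminus C_{\ell(a),\beta^*}$. If $Z_a\neq\emptyset$, Lemma 3.2 gives a bundle ω′ that is tight at a point of $Z_a$ and satisfies $F_{\omega'}\ge F_{\ell(a)}$ on this closure. Theorem 3.4 with J = [K] then gives a $\beta^*$-Pareto-optimal ω with

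$$C_{\omega,\beta^*}\subseteq C_{\omega',\beta^*}\subseteq C_{\ell(a),\beta^*}.$$

These at most $M^K$ bundles have the required property.

*Second construction.* By Lemma 3.2, there is a bundle $\ell^0$ with $F_{\ell^0}\ge\beta_0$ on P. Let τ := r/(K−1), so that θ ≤ τ ≤ 1. For each k, arrange the other K−1 blocks on a cycle and consider its K−1 intervals of length r, one for each starting block. Each block j ≠ k lies in exactly r of them.

A *type* consists of a block k, one of these intervals I, and indices $a_j\in[M]$ for j ∈ I ∪ {k}. There are at most $K(K-1)M^{r+1}$ types. A type defines a bundle σ by

$$\sigma_j:=\begin{cases}\ell_j^{a_j}&\text{if }j\in I,\\ \tau\ell_k^{a_k}+(1-\tau)\ell^0_k&\text{if }j=k,\\ \ell^0_j&\text{otherwise,}\end{cases}$$

and a convex region $Z:=\{x\in\operatorname{relint}P\mid F_\sigma(x)>\beta_\theta\}$. We discard types with Z = ∅.

For each remaining type, apply Lemma 3.2 to $S_k-\ell_k^{a_k}$. This gives a bundle ω that is tight at some p ∈ Z and satisfies $\omega_k\ge\ell_k^{a_k}$ on the closure of Z. We have $F(p)\ge F_\sigma(p)>\beta_\theta$. If $F(p)\le\beta^*$, we keep ω, which is F(p)-Pareto-optimal by Lemma 3.3. Otherwise we replace it using Theorem 3.4 with $\beta=\beta^*$ and J = {k}. In both cases,

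$$\omega_k(x)\ge\ell_k^{a_k}(x)\quad\text{for all }x\in C_{\omega,\beta^*}\text{ with }F_\sigma(x)>\beta_\theta.\tag{3}$$

Let Ω′ consist of these bundles.

Suppose that $x\in C_{\Omega',\beta^*}$ and that $F_{\ell(a)}(x)>\beta^*$ for some a. Fix k, and consider the K−1 types of block k whose indices are taken from a. The average of their values $F_\sigma(x)$ is

$$\tau F_{\ell(a)}(x)+(1-\tau)F_{\ell^0}(x)>\tau\beta^*+(1-\tau)\beta_0\ge\beta_\theta.$$

Hence one of them has $F_\sigma(x)>\beta_\theta$. Its region is nonempty, and (3) applies. As k was arbitrary, $F_{\Omega'}(x)\ge F_{\ell(a)}(x)>\beta^*$, a contradiction. □

### 3.5. The Lower Bound.

The exponent r+1 arises because the cut of one block is matched separately for every choice of cuts in r other blocks. We construct an instance in which this cannot be avoided.

Let K, M ≥ 2, θ ∈ (0,1], and r := ⌈θ(K−1)⌉. Choose a rational δ with

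$$0<2\delta\le\theta(K-1)-(r-1).\tag{4}$$

In particular, δ ≤ 1/2. Define

$$w_1:=\delta,\quad w_2:=\dots:=w_K:=1,\quad L:=4K^2/\delta,\quad\rho:=r-1+\delta.$$

The master problem has binary variables $x_0$ and $x_{j,i}$ for j ∈ [K] and i ∈ [M], with

$$x_0+\sum_{i=1}^Mx_{j,i}=1\quad(j\in[K]),\qquad f^Tx=(K-1+\delta/2)\,x_0 .$$

Its solutions are the point $x^*$ with $x_0=1$ and, for each $a\in[M]^K$, the point $x^a$ with $x_{j,a_j}=1$ for all j. Its linear relaxation P equals conv X.

With $v_{j,i}(x):=w_j\big(1-L(1-x_{j,i})\big)$, block k is

$$\min\Big\{\sum_iy_{k,i}+\frac zL\ \Big|\ y_{j,i}\ge v_{j,i}(x)\ \text{ for all } j,i,\quad \sum_{j,i}y_{j,i}\le\rho+z,\quad y,z\ge0\Big\}.\tag{5}$$

This is a facility location model. Customer (j,i) has demand $w_j$ and a local facility, which is closed if $x_{j,i}=1$. Unmet demand y is served by a depot of capacity ρ, and z is the excess. In scenario k, deliveries to region k are charged.

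On P, the inequality $v_{j,i}\ge0$ means $x_{j,i}\ge1-1/L>1/2$. For each j it can thus hold for at most one i. With

$$u_j:=\max\{0,v_{j,1},\dots,v_{j,M}\}\le w_j,\qquad U:=\sum_ju_j,$$

we obtain on P

$$S_k=u_k+\frac1L\max\{0,\,U-\rho\}\ \le\ w_k+\frac KL.\tag{6}$$

We have $F(x^a)\ge K-1+\delta$ for all a. Hence $x^*$ is the unique optimum, and $\beta^*=K-1+\delta/2$. The point with $x_0=0$ and all $x_{j,i}=1/M$ shows that $\beta_0=0$.

**Lemma 3.8.** *In this instance, let a cut $\omega_k$ be tight at p ∈ P, and let $\omega_k(x^a)>K/L$.*

*i) Then $v_{k,a_k}(p)\ge0$.*

*ii) If U(p) > ρ, then $v_{j,a_j}(p)>0$ for every j ≥ 2 with $u_j(p)>0$.*

*Proof.* By (6), $S_k$ is the maximum of the sums $h_1+h_2$, where $h_1\in\{0,v_{k,1},\dots,v_{k,M}\}$ and $h_2$ is zero or of the form

$$\frac1L\Big(\sum_{j\in J}v_{j,i_j}-\rho\Big),\qquad J\subseteq[K].$$

By Observation 2.1, some sum attains the maximum at p and exceeds K/L at $x^a$. Each of its two summands is then maximal at p. Since $h_2\le K/L$ on P, we have $h_1(x^a)>0$. Therefore $h_1=v_{k,a_k}$, which proves i).

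For ii), let U(p) > ρ, j ≥ 2 and $u_j(p)>0$. Then $h_2$ contains the term $v_{j,i}$ that is positive at p. If $i\ne a_j$, this term equals 1−L at $x^a$. This gives

$$(h_1+h_2)(x^a)\le1+(K-L)/L=K/L,$$

a contradiction. □

**Theorem 3.9.** *The instance above has a complete set of M bundles. Let Ω be a set of bundles, each of which is tight at some p ∈ P with $F(p)\ge\beta_\theta$. This includes all bundles that are β-Pareto-optimal for some $\beta\ge\beta_\theta$.*

*i) If $F_\Omega(x^a)\ge\beta^*$ for all a, in particular if Ω is complete, then $|\Omega|\ge M^{r+1}$.*

*ii) If $|\Omega|<M^r$, then the master problem has a value of at most δ/4, whereas $\beta^*>K-1$.*

*Both statements remain true if the zero bundle is added to the master problem for free.*

*Proof.* Each $v_{k,i}$ is a cut of block k, given by a unit dual vector of (5). The M bundles $(v_{1,i},\dots,v_{K,i})$ give every $x^a$ the value $K-1+\delta>\beta^*$, so they are complete. The statement on Pareto-optimal bundles is Lemma 3.3 i).

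Let ω ∈ Ω be tight at p with $F(p)\ge\beta_\theta=\theta\beta^*$. Suppose that $\omega_k(x^a)>K/L$ for some k and a. Lemma 3.8 i) gives $p_{k,a_k}\ge1-1/L$, and hence $p_0\le1/L$. If U(p) ≤ ρ, then (4) and (6) yield

$$F(p)=\beta^*p_0+U(p)\le K/L+\rho\le r-1+2\delta\le\theta(K-1)<\theta\beta^*.$$

So U(p) > ρ. Since $u_1\le\delta$ and $u_j\le1$, the set $I:=\{j\ge2\mid u_j(p)>0\}$ has at least r elements. By Lemma 3.8, the point p determines $a_j$ for all j ∈ I ∪ {k}.

For i), the inequality $F_\Omega(x^a)\ge\beta^*$ and (6) imply

$$\max_{\omega\in\Omega}\omega_1(x^a)\ge\beta^*-(K-1)\Big(1+\frac KL\Big)>\frac\delta4>\frac KL.$$

For a given bundle, the condition $\omega_1(x^a)>K/L$ fixes at least r+1 entries of a. It thus holds for at most $M^{K-r-1}$ of the $M^K$ vectors a. Hence $|\Omega|\ge M^{r+1}$.

For ii), note that I does not depend on k. A given bundle therefore has a cut above K/L at no more than $M^{K-r}$ of the points $x^a$. If $|\Omega|<M^r$, some $x^a$ has $F_\Omega(x^a)\le K^2/L=\delta/4$.

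Zero cuts never exceed K/L, so they affect neither count. □

Theorems 3.7 and 3.9 together prove (1).

*Remark.* Take θ = 1, M = 2 and δ = 1/2. The instance has 2K+1 binary variables and coefficients of size O(K²), and two bundles are complete. Classical bundles, Magnanti-Wong bundles, and OLS bundles with any incumbent and any core point are all tight at a point of value at least $\beta^*$. Every mixture of these strategies therefore needs $2^K$ bundles, one for each non-optimal solution.

## 4. Two Variants of the Selection Paradigm

**4.1. Distributing the Threshold among the Blocks.** Glomb et al. (2026, Section 3.5.2) observe that the OLS strategy is the facet strategy with the iterate raised to the height $\beta-f^T\bar x$. For several blocks they suggest separating raised points $(\bar x,\hat\eta_k)$ block by block, without specifying the heights. We consider all choices that retain the total height and leave something to separate in each block:

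$$\sum_k\hat\eta_k=\beta-f^T\bar x,\qquad\hat\eta_k<S_k(\bar x)\quad(k\in[K]).\tag{7}$$

The resulting cuts may be tight at different points, so Theorem 3.9 does not apply directly.

**Theorem 4.1.** *Take the instance of Section 3.5 with θ = 1 and δ = 1/K. Start from the zero bundle, solve each master problem to optimality, and use the core point $(x^*,w_k)$ for block k.*

*i) The blockwise facet strategy terminates after at most KM rounds of cuts.*

*ii) If the iterates are raised according to (7) with $\beta=\beta^*$, termination requires at least $M^{K-1}$ rounds.*

*Proof.* The method terminates when the master problem returns $x^*$. For an iterate $x^a$, let $x(\mu):=(1-\mu)x^a+\mu x^*$. Then $u_j(x(\mu))=w_j\max\{0,1-L\mu\}$ for all j.

For i), the segment of block k has positive height at μ = 1/L, where $S_k=0$. It therefore enters the epigraph at some μ < 1/L. By Observation 2.1, the resulting cut is at most $w_k(1-L)+K/L<0$ at every $x^b$ with $b_k\ne a_k$.

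Consequently, $\bar\eta_k=0$ when the pair $(k,a_k)$ occurs in an iterate for the first time. The segment then enters the epigraph at μ = 1/(L+1), where U < K/L < ρ. In a neighborhood of this point in $\mathbb R^n$, the value of (5) is $v_{k,a_k}$. Hence the cut is $v_{k,a_k}$.

Once all K pairs of a vector a have occurred, $x^a$ has a master value above $\beta^*$. Each iterate other than $x^*$ thus contains a new pair, and there are only KM pairs.

For ii), let W := K−1+δ. By (6) and (7),

$$\hat\eta_2\ \ge\ \beta^*-\sum_{j\ne2}\Big(w_j+\frac KL\Big)\ \ge\ 1-\frac{3\delta}4\ >\ 1-\frac1W\ =\ \frac\rho W.$$

The whole segment of block 2 therefore lies above the height ρ/W. Wherever U(x(μ)) ≤ ρ, we have $S_2=U/W\le\rho/W$. So the entry point has U > ρ, and all $u_j$ are positive there. By Lemma 3.8 ii), the cut of block 2 can exceed K/L at $x^b$ only if $b_j=a_j$ for all j ≥ 2.

At termination, $F_\Omega(x^b)\ge\beta^*$ for every b. By the same estimate as above, this requires a cut of block 2 with a value of at least 1 − 3δ/4 > K/L at $x^b$. Hence every vector $(b_2,\dots,b_K)$ must have occurred in an iterate. □

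**4.2. Dominance on the Integer Points.** One may also measure dominance on X, or take earlier cuts into account. We call ω *non-dominated relative to Ω* if $C^X_{\Omega\cup\{\omega\},\beta^*}$ is inclusion-minimal over all choices of ω. This covers the greedy rule that excludes the largest number of remaining solutions. For one block and finite X, that rule is within a factor 1 + ln|X| of a smallest complete set, by the set covering bound of Chvátal (1979). For several blocks, it can be exponentially worse than classical BD.

**Theorem 4.2.** *For every K ≥ 2 there is an instance with K+2 binary variables and K blocks, each with O(K) variables and constraints, for which the following holds when the master problem starts from the zero bundle.*

*i) Classical multi-cut BD terminates after at most 4K rounds of cuts.*

*ii) If each added bundle is $\beta^*$-Pareto-optimal on X or non-dominated relative to the earlier bundles, then a complete set requires at least $2^K$ added bundles.*

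*Proof.* The variables are $t,z_0,\dots,z_K$, with $t+z_j\le1$ for all j, and P is the linear relaxation. The solutions are the point $x^*$ with t = 1 and the *vertices* $z\in\{0,1\}^{K+1}$ with t = 0. Let $d_j:=\min\{z_j,1-z_j\}$ and γ := 1/(2K). Set $f^Tx=(K-\frac12)t$ and

$$S_k:=\max\Big\{0,\quad1+\gamma-4(t+d_0+d_k),\quad1-2\Big(t+\sum_{j=1}^Kd_j\Big)\Big\}.$$

Each $d_j$ is the minimum of two affine functions. Hence $S_k$ is, on the whole space, the value of a linear program of the stated size. Every vertex has the value K(1+γ), so $x^*$ is optimal and $\beta^*=K-\frac12$.

For i), $S_k$ is affine near each vertex z, so the classical cut is unique. It has the value 1+γ at all vertices that agree with z in the coordinates 0 and k. A vertex returned by the master problem must therefore contain a new triple $(k,z_0,z_k)$. There are 4K such triples.

For ii), call two vertices *twins* if they differ only in $z_0$. Suppose that a cut of block k is positive at two distinct vertices. Then $S_k$ is positive at their midpoint. By the formula for $S_k$,

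$$\text{the two vertices are twins, or they agree in the coordinates }0\text{ and }k.\tag{8}$$

Let E(ω) be the set of vertices with $F_\omega>\beta^*$. Since $(K-1)(1+\gamma)<\beta^*$, all K cuts of ω are positive on E(ω). By (8), E(ω) is contained in one pair of twins. Conversely, the pair with $(z_1,\dots,z_K)=a$ is excluded by the bundle whose cuts all equal

$$1-2\Big(t+\sum_{j:\,a_j=0}z_j+\sum_{j:\,a_j=1}(1-z_j)\Big).$$

If E(ω) is a full pair, then all cuts of ω are nonpositive at all other vertices. This follows from (8), since no vertex agrees with both twins in coordinate 0.

It remains to show that E(ω) is a full pair for each bundle added while some vertex remains. This is immediate if ω is $\beta^*$-Pareto-optimal on X. For the relative notion we use induction. All earlier cuts are nonpositive at the remaining vertices, and these vertices form a union of pairs. A remaining vertex can be excluded only if all K cuts of ω are positive there. So the newly excluded vertices are exactly the remaining ones in E(ω), and minimality forces them to form a full pair.

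Each added bundle thus removes at most one of the $2^K$ pairs. □

Table 1 collects the separations for M = 2.

| Restriction on the bundles | Rounds needed | Comparison on the same instance |
|---|---|---|
| Pareto-optimal on P, threshold at least $\beta_\theta$ | $\ge2^{1+\lceil\theta(K-1)\rceil}$ | 2 bundles are complete |
| OLS with any incumbent and core point | $\ge2^K$ | 2 bundles are complete |
| Raised iterates (7), setting of Theorem 4.1 | $\ge2^{K-1}$ | Facet strategy: at most 2K rounds |
| Non-dominated on X at threshold $\beta^*$ | $\ge2^K$ | Classical BD: at most 4K rounds |

TABLE 1. Lower bounds for K blocks.

## 5. Summary and Outlook

We determined the worst-case price of β-Pareto-optimality on the master relaxation in multi-cut BD. The value is exact for thresholds of at least $\beta^*$, and it is determined up to a factor K² for all thresholds inside the integrality gap. The results do not conflict with the single-cut theorems or the experiments of Glomb et al. (2026). They limit what a transfer of the principle to several blocks can guarantee.

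The proofs also locate the loss. A bundle that is tight above the threshold costs at most K Pareto-optimal bundles, whereas bundles from below it can be exponentially more valuable. This supports keeping cuts from fractional points of low value, such as those of the relaxation phase of McDaniel and Devine (1977), even when they are β-dominated.

Our upper bound transforms a given set of bundles and does not bound the running time of a selection rule. It remains open how to exploit low thresholds algorithmically, whether the factor K(K−1) in (1) can be removed, and how feasibility cuts change the exponent.
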